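# The Price of Complexity Preference in Single-Stage Selection of Good Enough Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much harder it is to select the $m$ simplest good enough designs than to select any $m$ good enough designs. In both tasks, all good enough designs must be returned if there are fewer than $m$. We assume independent normal outputs with known variances, an indifference zone around the performance threshold, and sample sizes fixed in advance. For any number of designs, any complexities and any allocation, the preference for simplicity multiplies the minimax probability of incorrect selection by at most $\sqrt3$. If all designs are estimated with equal precision relative to their tolerances, the factor is at most $e^{1/e}\approx1.445$. Both constants are best possible, already for $m=1$, and the factor is $1+O(m^{-1/2})$ for large $m$. These guarantees are met by an explicit one-pass rule, whereas comparing each sample mean with the threshold can be worse by an unbounded factor. Under equal precision, we also find the exact asymptotic minimax error for a fixed number of designs with any complexities.**

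***Note to Practitioners*—A design is usually declared good enough when its sample mean meets the requirement. When only a few of many designs are wanted, this gives too many bad designs a chance to be selected. Under the assumptions above, we compute a safety margin for each design before simulation. The designs are then simulated from the simplest upward, until enough have passed. The resulting guarantee holds at every budget and is close to the best one available for the same sample sizes, even to a user who does not care about simplicity.**

***Index Terms*—ranking and selection, complexity, indifference zone, minimax rule, computing budget allocation.**

## I. Introduction

An engineer who needs an inventory policy with acceptable cost will usually take the acceptable policy that is easiest to operate. Jia [1] formulated this preference as a simulation problem. Yan, Zhou and Chen [2] extended it to the selection of the $m$ simplest good enough designs out of $K$, and derived the budget allocation procedure OCBA-mSG (see also [3]).

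The preference creates a new way to be wrong. Without it, a good enough design can be overlooked at no cost if others take its place. With it, overlooking a simple one spoils the answer. This paper asks how much reliability is lost for that reason.

The question requires attention to the final selection rule. The procedure of [2] optimizes the sample sizes and then accepts designs whose sample means pass the threshold. For given sample sizes, the worst-case error of that rule equals its worst-case error in classifying all $K$ designs, whatever the complexities are. The cost of the preference becomes visible only when the rule is optimized too. We therefore compare minimax errors over all rules, in a single-stage indifference-zone formulation of the kind introduced by Bechhofer [4].

Optimal rules for symmetric selection problems are classical; an example is Paulson's slippage procedure [5]. A complexity preference removes the symmetry. The closest quantitative results concern sparse support recovery, which is our problem when at most $m$ designs are good enough. Butucea et al. [6, Th. 2.6] bound the probability of wrong recovery from below for rules that treat each coordinate separately. Their nonasymptotic bound over all rules [6, Th. 2.2] concerns Hamming loss and has an additive remainder that does not shrink as the signal grows. Minimax rules for a known support size are studied in [7]. Adaptive fixed-budget procedures are mostly compared through error exponents, as in [8], and exponents do not detect constant factors in the error. To our knowledge, the cost of a complexity preference has not been determined before.

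We show that this cost is at most a factor $\sqrt3$ in general and $e^{1/e}$ under equal precision, and that neither constant can be improved. We also show that a one-pass rule is nearly minimax. Three ingredients have precedents.

- The truncated Poisson constant in Theorem 2, and a comparison of the kind used to obtain it, appear in work of Aminian, Niazadeh and Nuti [9] on contention resolution.
- Theorem 4 is in the spirit of prophet inequalities [10].
- Theorem 6 adapts the eigenvector balancing of pairwise tests in [11], and the nearest-neighbor error asymptotics in [12], to a problem with several correct answers.

Section II states the problem. Section III gives the results and the algorithm, with proofs in the Appendix. Section IV gives numerical examples, and Section V concludes.

## II. Problem Statement

### A. Selecting m Simplest Good Enough Designs

The designs $1,\dots,K$ have known complexities $C(1)\le\dots\le C(K)$, and $1\le m<K$. Design $i$ is simulated $N_i>0$ times, with $N_i$ fixed in advance. All replications are independent, and those of design $i$ are $N(J_i,\sigma_i^2)$ with $\sigma_i$ known. Given a threshold $J_0$, the good enough (or feasible) set is $F=\{i:J_i<J_0\}$.

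We assume $|J_i-J_0|\ge\varepsilon_i$ for given tolerances $\varepsilon_i>0$. With $\bar J_i$ the sample mean, put

$$Z_i=\frac{\sqrt{N_i}\,(J_0-\bar J_i)}{\sigma_i},\qquad a_i=\frac{\varepsilon_i\sqrt{N_i}}{\sigma_i}.$$

The $Z_i$ are sufficient, independent and normal with variance one. The mean of $Z_i$ is at least $a_i$ if $i\in F$, and at most $-a_i$ otherwise. We call $a_i$ the *precision* of design $i$.

*Equal precision* means $a_1=\dots=a_K=a$, that is, $N_i\propto\sigma_i^2/\varepsilon_i^2$. This is the allocation formula of [2, Th. 1], applied to all designs with tolerances in place of estimated gaps.

Following the target set and output convention of [2], a selection $S$ is *correct* if

$$S\subseteq F,\qquad |S|=\min\{m,|F|\},\qquad C(i)\le C(k)\quad\text{for all } i\in S,\ k\in F\setminus S. \tag{1}$$

A *rule* is any possibly randomized map from $(Z_1,\dots,Z_K)$ to selections. The minimax error is

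$$\delta_C=\inf_{\text{rules}}\ \sup_{J:\ |J_i-J_0|\ge\varepsilon_i\ \forall i}P_J(S\text{ is not correct}).$$

### B. Selecting Any m Good Enough Designs

If all complexities are equal, the last condition in (1) disappears. Let $\delta_0$ be the minimax error of this problem, with the same $K$, $m$ and precisions. Clearly $\delta_0\le\delta_C$. We call $\delta_C/\delta_0$ the *price of the complexity preference*.

## III. Main Results

### A. Upper Bounds on the Price

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define

$$\ell(x)=-\log\Phi(x),\qquad A_i(c)=\ell(a_i+c),\qquad B_i(c)=\ell(a_i-c).$$

The test "accept $i$ if $Z_i>c$" rejects an infeasible design with probability at least $e^{-A_i(c)}$. It accepts a feasible one with probability at least $e^{-B_i(c)}$.

A *one-pass rule* examines the designs in the order $1,2,\dots$, like the Levin search (LS) benchmark in [2]. When $j$ places remain to be filled, it tests design $i$ with a critical value depending on $(i,j)$. It stops after $m$ acceptances or after design $K$. The *load* of a path of decisions is the sum of the $A_i$ over its rejections and the $B_i$ over its acceptances.

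Set $r(i,0)=r(K+1,j)=0$ and, for $i\le K$ and $j\ge1$,

$$r(i,j)=\min_c\max\{A_i(c)+r(i+1,j),\ B_i(c)+r(i+1,j-1)\}. \tag{2}$$

The minimizer $c(i,j)$ is the unique point where the two terms are equal. We call the rule with these critical values **LS-mSG**, and write

$$R=r(1,m),\qquad \delta_{LS}=1-e^{-R}.$$

**Lemma 1.** *$R$ is the minimum, over one-pass rules, of the largest load. The worst-case error of LS-mSG is at most $\delta_{LS}$, with equality if the complexities are distinct. Moreover, $R\le\sum_i\ell(a_i)$. Under equal precision with $K\ge2m$, we have $R\le2\sqrt{m(K-m)}\,\ell(a)$.*

Define

$$Q_m=\sum_{k=0}^{m-1}\prod_{j=1}^{k}\Big(1-\frac jm\Big),\qquad \kappa_m=1+\frac1{Q_m}.$$

Here $Q_m$ is Ramanujan's function, which is increasing and asymptotic to $\sqrt{\pi m/2}$ [13, §1.2.11.3]. The first values of $\kappa_m$ are $2,\ 5/3,\ 26/17,\ 103/71$, and $\kappa_5<1.4$.

**Theorem 2.** *For all $K>m\ge1$, all complexities and all precisions,*

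$$\delta_0\le\delta_C\le\delta_{LS}\le\min\{\sqrt3,\kappa_m\}\,\delta_0.$$

**Theorem 3.** *Under equal precision, for all $K>m\ge1$, all complexities and all $a>0$,*

$$\delta_C\le\delta_{LS}\le e^{1/e}\,\delta_0.$$

*Remark 1.* The sample-mean rule is the one-pass rule with all critical values zero. Its worst-case error is $1-\prod_i\Phi(a_i)$, attained when $F$ is empty. Under equal precision with $K\ge 2m$, Lemma 1 shows that as $a\to\infty$ this exceeds $\delta_{LS}$ by a factor of at least $K/(2\sqrt{m(K-m)})$. The sample-mean rule therefore has no constant-factor guarantee.

*Remark 2.* The lower bounds behind Theorems 2 and 3 use only configurations with $|F|\le m$, and the factor $\kappa_m$ is obtained with one fixed critical value per design. Hence, in recovering the support of a Gaussian mean with at most $m$ positive signals, coordinatewise thresholding is within a factor $\kappa_m$ of the minimax probability of error over *all* rules. This removes the restriction to separable rules in [6, Th. 2.6] at a purely multiplicative cost, and it allows unequal signal strengths.

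*Remark 3.* The duty to recognize a shortage of feasible designs matters. Suppose $|F|\ge m$ is promised and precisions are equal. Taking the $m$ largest $Z_i$ solves the problem without preference with error at most $m(K-m)\Phi(-\sqrt2a)$. With distinct complexities, a rule must still distinguish $F=\{1,\dots,m+1\}$ from $F=\{2,\dots,m+1\}$, so its error is at least $\Phi(-a)$. Under that promise the price is unbounded.

### B. Sharpness of the Bounds

For $m=1$, LS-mSG is minimax up to a term of order $\delta_{LS}^2$, uniformly in $K$ and the allocation.

**Theorem 4.** *If $m=1$ and the complexities are distinct, then for all $K$ and all precisions,*

$$\frac{\delta_{LS}}{1+\delta_{LS}}\le\delta_C\le\delta_{LS}.$$

**Theorem 5.** *Let $m=1$ and let the complexities be distinct.*

*(a) Consider a sequence of equal-precision problems with $K\to\infty$, $\delta_0\to0$ and $\log K/\log(1/\delta_0)\to\gamma\in[0,\infty)$. Then*

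$$\frac{\delta_C}{\delta_0}\to p^{1/p},\qquad p=1+\sqrt{1+\gamma}.$$

*The limit is $e^{1/e}$ when $\gamma=e(e-2)$.*

*(b) The supremum of $\delta_C/\delta_0$ over all $K$ and all precisions is $\sqrt3$.*

*Remark 4.* The limit in (a) is not monotone in $\gamma$. It starts at $\sqrt2$, peaks when $K$ is about $\delta_0^{-1.95}$, and tends to one as $\gamma\to\infty$.

*Remark 5.* For $m=1$, recursion (2) gives $B_i(c(i,1))=r(i,1)>r(i+1,1)$. Under equal precision, it follows that

$$c(1,1)>c(2,1)>\dots>c(K,1)=0.$$

Thus the simplest design faces the *strictest* test. Accepting it wrongly spoils the selection wherever the true answer lies, whereas a complex design is examined in few configurations.

### C. Dependence on the Complexity Sets

Let $\Gamma_C$ be the graph on the subsets of $\{1,\dots,K\}$ that joins $F$ to $F\cup\{i\}$, for $i\notin F$, when fewer than $m$ members of $F$ have complexity at most $C(i)$. Let $\lambda_C$ be the largest eigenvalue of its adjacency matrix. It is an analogue of the spectral sensitivity of a Boolean function [14].

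**Theorem 6.** *Fix $K$, $m$ and the complexities, with ties allowed. Under equal precision,*

$$\lim_{a\to\infty}\frac{\delta_C}{\Phi(-a)}=\lambda_C.$$

*Remark 6.* Take $m=1$. Without preference, $\Gamma_C$ is a star together with isolated vertices, and $\lambda_C=\sqrt K$. With distinct complexities, adding a new simplest design attaches a leaf to every vertex. The eigenvalue $\lambda_K$ for $K$ designs therefore satisfies

$$\lambda_K-1/\lambda_K=\lambda_{K-1},\qquad\lambda_0=0, \tag{3}$$

so $\lambda_K\sim\sqrt{2K}$.

### D. Budget Allocation and LS-mSG

**Corollary 7.** *$R$ is a convex function of $(N_1,\dots,N_K)\in(0,\infty)^K$. Suppose an allocation minimizes $R$ over a given set of allocations, such as the positive integer allocations of a budget $T$. With it, the worst-case error of LS-mSG is at most $\min\{\sqrt3,\kappa_m\}$ times that of any rule with any allocation in the set.*

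**LS-mSG**

**Input:** $m$, $J_0$, and $C(i),\sigma_i,\varepsilon_i,N_i$ for every design.

**Initialize:** Sort the designs by complexity. Compute all $c(i,j)$ from (2), which takes $Km$ scalar root searches. Set $i=1$, $j=m$ and $S=\varnothing$.

**Loop:** while $i\le K$ and $j\ge1$, do

1. Simulate design $i$ for $N_i$ replications.
2. If $\bar J_i<J_0-c(i,j)\sigma_i/\sqrt{N_i}$, add $i$ to $S$ and decrease $j$ by one.
3. Increase $i$ by one.

**Output:** $S$.

Designs after the $m$th acceptance are never simulated, although the competing rules in our theorems may use the data of all $K$ designs.

## IV. Numerical Examples

The figures below are evaluated from the formulas above. No Monte Carlo simulation is involved.

*1) Example 1 (One design, high precision):* Take $m=1$, distinct complexities and equal precision. The three middle columns give limits of the worst-case error divided by $\Phi(-a)$, from Remarks 1 and 6.

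| $K$ | No preference | With preference | Sample-mean rule | Price |
|---|---|---|---|---|
| 2 | 1.414 | 1.618 | 2 | 1.144 |
| 5 | 2.236 | 2.847 | 5 | 1.273 |
| 10 | 3.162 | 4.211 | 10 | 1.332 |
| 20 | 4.472 | 6.113 | 20 | 1.367 |

*2) Example 2 (Five designs, 95% guarantee):* Take $m=5$ and equal precision. The sample-mean rule needs $K\ell(a)\le-\log0.95$. By Lemma 1, LS-mSG meets the guarantee if $5\ell(a-c)+(K-5)\ell(a+c)\le-\log0.95$ for some $c\ge0$. The budget is proportional to $a^2$.

| $K$ | $a$ needed by the sample-mean rule | Sufficient $(a,c)$ for LS-mSG | Budget ratio |
|---|---|---|---|
| 65 | 3.16 | (2.95, 0.40) | 0.87 |
| $10^3$ | 3.88 | (3.31, 0.81) | 0.73 |
| $10^6$ | 5.32 | (4.00, 1.55) | 0.57 |

## V. Conclusion

In single-stage normal selection with known variances and an indifference zone, a preference for simplicity costs at most a factor $\sqrt3$ in minimax error, and at most $e^{1/e}$ under equal precision. Both constants are sharp, and a one-pass rule with suitable margins meets them.

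Our results do not cover sample sizes that adapt to the data, as in the sequential implementation of OCBA-mSG, or the selection of the *best* $m$ simplest designs. The sharp constants for each fixed $m\ge2$ also remain open.

## VI. Appendix

We repeatedly use the inequality

$$1-e^{-\kappa\rho}\le\kappa(1-e^{-\rho}),\qquad\kappa\ge1,\ \rho\ge0. \tag{4}$$

### A. Two Auxiliary Lemmas

**Lemma 8.** *The function $\ell$ is decreasing, convex and log-concave. For $a>0$, let $A(c)=\ell(a+c)$ and $B(c)=\ell(a-c)$. Then:*

*(i) $A(c)B(c)$ is nonincreasing for $c\ge0$.*

*(ii) Every $c\ge0$ maximizes $A^\theta B^{1-\theta}$ over the real line for some $\theta\in(0,1/2]$.*

*Proof.* Let $h=\phi/\Phi=-\ell'$, and let $\xi$ be standard normal. Since $E(\xi\mid\xi<x)=-h(x)$, we have $\ell''=h(x+h)>0$. Also,

$$(\log h)''=-(1-xh-h^2)=-\operatorname{Var}(\xi\mid\xi<x)<0.$$

Hence $\ell(x)/h(x)=\int_0^\infty h(x+s)/h(x)\,ds$ is nonincreasing, so $\psi=\log\ell$ is concave.

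For $c\ge0$ we get $\psi'(a+c)\le\psi'(a-c)<0$, which gives (i). For (ii), choose $\theta$ with $\theta\psi'(a+c)=(1-\theta)\psi'(a-c)$. Then $\theta\le1/2$, and $c$ is a stationary point of the concave function $\theta\log A+(1-\theta)\log B$. ∎

**Lemma 9.** *Let $F$ be drawn with probability proportional to a positive weight $w(F)$ from the sets of size at most $m$. For $|F|<m$ and $i\notin F$, put $c_{F,i}=(2a_i)^{-1}\log[w(F)/w(F\cup\{i\})]$. Define*

$$L(F)=\sum_{i\in F}B_i(c_{F\setminus\{i\},i})+\mathbf 1\{|F|<m\}\sum_{i\notin F}A_i(c_{F,i}).$$

*Then $\delta_0\ge E[1-e^{-L(F)}]$.*

*Proof.* Give $Z_i$ mean $a_i$ for $i\in F$ and mean $-a_i$ otherwise. The only correct selection is $F$. The Bayes rule therefore maximizes the posterior weight $w(S)\exp(2\sum_{i\in S}a_iZ_i)$.

If it returns $F$, no deletion or permitted addition of one design increases this weight. Thus $Z_i\ge c_{F\setminus\{i\},i}$ for all $i\in F$. If $|F|<m$, also $Z_i\le c_{F,i}$ for all $i\notin F$. Given $F$, these conditions hold together with probability $e^{-L(F)}$. The minimax error is at least the Bayes error. ∎

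### B. Proof of Lemma 1

The first claim follows by backward induction in (2).

Each $F$ determines one path on which every decision is right, and this path produces a correct selection. By independence, it is followed with probability at least $e^{-\text{load}}$, with equality when all means are $\pm a_i$. Every path arises in this way from some $F$. With distinct complexities, no other path produces a correct selection. This proves the second claim.

Zero critical values give $R\le\sum_i\ell(a_i)$. Under equal precision, a common critical value $c\ge0$ has $A(c)\le B(c)$, so every load is at most $mB(c)+(K-m)A(c)$. For $K\ge2m$, choose $c\ge 0$ with $B(c)=\ell(a)\sqrt{(K-m)/m}$. Lemma 8(i) gives $A(c)\le\ell(a)^2/B(c)$, and the last claim follows. ∎

### C. Proof of Theorem 2

Only the last inequality needs proof. Since $\kappa_m\le5/3<\sqrt3$ for $m\ge2$, it suffices to prove the factor $\kappa_m$ for all $m$ and the factor $\sqrt3$ for $m=1$.

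*Step 1: The factor $\kappa_m$.* For $t\ge0$, let $c_i\ge0$ solve $B_i(c_i)-A_i(c_i)=t$. Each $c_i$ is continuous in $t$ and tends to infinity with $t$. Put

$$\Lambda=\sum_iA_i(c_i),\qquad U=\Lambda+mt.$$

With these critical values every load is at most $U$, so $R\le U$.

Apply Lemma 9 with $w(F)=\prod_{i\in F}u_i$, where $u_i=e^{-2a_ic_i}$. Then $c_{F,i}=c_i$, and

$$L(F)\ge L'(F):=\Lambda\mathbf 1\{|F|<m\}+t|F|.$$

Since $0\le L'\le U$, concavity of $1-e^{-x}$ gives

$$\delta_0\ge\frac{EL'}{U}(1-e^{-U})\ge\frac{EL'}{U}\,\delta_{LS}.$$

It remains to find $t$ with $EL'\ge U/\kappa_m$. If $P(|F|<m)\ge1/\kappa_m$ at $t=0$, take $t=0$. Otherwise choose $t$ with $P(|F|<m)=1/\kappa_m$, which is possible because this probability tends to one. It then suffices to show $E|F|\ge m/\kappa_m$.

Let $f_k=P(|F|=k)$, and let $g_k\propto m^k/k!$ be a probability distribution on $\{0,\dots,m\}$. By the definition of $Q_m$, we have $1-g_m=1/\kappa_m$. Hence $f_m=g_m$ and $\sum_k kg_k=m/\kappa_m$.

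Now $f_k$ is proportional to the elementary symmetric polynomial $e_k(u_1,\dots,u_K)$. Newton's inequalities [15] state that $e_k/\binom Kk$ is log-concave in $k$. Since $1/(K-k)!$ is also log-concave, so are $k!\,e_k$ and $f_k/g_k$. The set $\{k:f_k\ge g_k\}$ is therefore an interval $\{k_0,\dots,m\}$, and

$$E|F|-\frac m{\kappa_m}=\sum_k(k-k_0)(f_k-g_k)\ge0.$$

*Step 2: The factor $\sqrt3$ for $m=1$.* Choose $\rho>0$ and $c_1,\dots,c_K$ such that

$$B_i(c_i)=\rho\quad\text{for all } i,\qquad\sum_iA_i(c_i)=\rho. \tag{5}$$

The solution exists and is unique: with $c_i$ defined by the first equations, the sum decreases continuously from $\infty$ to $0$ as $\rho$ increases. Since $A_i(c_i)\le B_i(c_i)$, every $c_i$ is nonnegative. Lemma 9 with $w(\varnothing)=1$ and $w(\{i\})=e^{-2a_ic_i}$ gives

$$\delta_0\ge1-e^{-\rho}. \tag{6}$$

Put $s_i=\big(\rho^2+2\rho\sum_{k\ge i}A_k(c_k)\big)^{1/2}$, and choose $c_i'\ge c_i$ with $B_i(c_i')=s_i$. By Lemma 8(i),

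$$A_i(c_i')\le\frac{\rho A_i(c_i)}{s_i}=\frac{s_i^2-s_{i+1}^2}{2s_i}\le s_i-s_{i+1}.$$

With the critical values $c_i'$, every load telescopes to at most $s_1=\sqrt3\rho$. Hence $R\le\sqrt3\rho$, and (4) and (6) finish the proof. ∎

### D. Proof of Theorem 3

Note that $e^{1/e}>1.44$. Theorem 2 therefore covers $m\ge5$. Drop the subscripts of $A$ and $B$, and let $V(n,j)$ be the value of (2) when $n$ designs and $j$ places remain. Thus $R=V(K,m)$.

*Step 1: One place.* Fix $c\ge0$ and take $\theta$ from Lemma 8(ii). Put

$$p=1/\theta\ge2,\qquad G=A(c)^\theta B(c)^{1-\theta},\qquad f(n)=G(pn)^\theta.$$

By that lemma, $\ell(a)\le G$, and for every $s>0$ the critical value with $B=s$ has $A\le G^ps^{1-p}$. Concavity of $f$ gives

$$G^pf(n)^{1-p}=f'(n)\le f(n)-f(n-1).$$

Taking $s=f(n)$ in (2), induction yields $V(n,1)\le f(n)$.

If $m=1$, take $c$ from (5), so that $B(c)=KA(c)=\rho$. Then $R\le f(K)=p^{1/p}\rho\le e^{1/e}\rho$, and (4) and (6) prove the theorem. From now on $m\in\{2,3,4\}$, and $c\ge0$ is again arbitrary.

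*Step 2: Two places.* Put $d=3/(4(p-1))$, $\zeta=2+d$ and $\omega=\zeta^{1-\theta}$. Since $p\ge2$,

$$(\zeta-1)^p\ge1+pd+\tfrac12p(p-1)d^2\ge1+\tfrac34+d+\tfrac9{32}>\zeta.$$

Hence $\omega-1\ge\zeta^{-\theta}$, and so $(\omega-1)^{1-p}\le\omega$. We claim that

$$V(n+1,2)\le\omega f(n),\qquad n\ge1. \tag{7}$$

For $n=1$, we have $V(2,2)\le2\ell(a)\le2G\le\omega f(1)$, because $\zeta,p\ge2$. For $n\ge2$, use the critical value with $B=(\omega-1)f(n)$. It has $A\le\omega(f(n)-f(n-1))$. By induction and Step 1, both terms in (2) are at most $\omega f(n)$.

*Step 3: More places.* Let $0<\alpha\le\beta$ satisfy $\alpha^\theta\beta^{1-\theta}=G$. We claim that

$$V(n,j)\le(n-j+1)\alpha+(j-5\theta/4)\beta,\qquad2\le j\le n. \tag{8}$$

For $j=2$, this follows from (7) and the weighted arithmetic–geometric mean inequality:

$$\omega f(n)=(n\alpha/\theta)^\theta(\zeta\beta)^{1-\theta}\le n\alpha+(2-5\theta/4)\beta.$$

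For $n=j>2$, use $V(j,j)\le jG\le\omega f(1)+(j-2)\beta$. For $n>j>2$, use induction and the critical value with $B=\beta$, which has $A\le\alpha$.

Suppose that $M:=K-m+1\ge m$. Choose $\alpha,\beta$ with $\alpha^\theta\beta^{1-\theta}=G$ and $M\alpha/\theta=(m-5\theta/4)\beta/(1-\theta)$. Then $\alpha\le\beta$, because $\theta\le1/2$. With $g=5/(4m)$, inequality (8) becomes

$$R\le\Big(\frac{MA(c)}\theta\Big)^\theta\Big(\frac{mB(c)}{1-\theta}\Big)^{1-\theta}(1-g\theta)^{1-\theta}. \tag{9}$$

*Step 4: A consequence of (9).* Keep the assumption $M\ge m$. Put $\kappa=\kappa_m$ and $\rho=R/1.44$. We show that, for $c\ge0$ and $x\in[\kappa-1,1]$,

$$mB(c)=x\rho\quad\Longrightarrow\quad MA(c)>(\kappa-x)\rho. \tag{10}$$

Suppose not, and put $\theta_0=1-x/\kappa$, so that $|\theta_0-\frac12|\le\frac1\kappa-\frac12$. Pinsker's inequality states that

$$\theta\log\frac\theta{\theta_0}+(1-\theta)\log\frac{1-\theta}{1-\theta_0}\ge2(\theta-\theta_0)^2.$$

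Together with (9), it gives

$$\frac R\rho\le\kappa\exp\{-2(\theta-\theta_0)^2-g\theta(1-\theta)\}\le\kappa\exp\Big\{-\frac g4+\frac{2g}{2-g}\Big(\frac1\kappa-\frac12\Big)^2\Big\}.$$

The last step maximizes a concave quadratic over all real $\theta$. For $m=2,3,4$, the right side is less than $1.439$, $1.396$ and $1.360$, respectively. This contradicts $R/\rho=1.44$.

*Step 5: The prior, when $M\ge m$.* Define $x_0=0$ and

$$x_k=\kappa-1+\frac{k-1}m\,x_{k-1},\qquad k=1,\dots,m.$$

These numbers increase from $x_1=\kappa-1$ to $x_m=(\kappa-1)Q_m=1$. Let $c_k$ be the smallest $c\ge0$ with $mB(c)\ge x_k\rho$, so that $c_0\le c_1\le\dots\le c_m$. Apply Lemma 9 with $w(F)=\exp(-2a\sum_{k=1}^{|F|}c_k)$.

If $|F|=m$, then $L(F)=mB(c_m)\ge\rho$. If $|F|=k-1<m$, then

$$L(F)=(k-1)B(c_{k-1})+(K-k+1)A(c_k).$$

When $c_k=0$, this equals $K\ell(a)\ge R\ge\rho$. When $c_k>0$, we have $mB(c_k)=x_k\rho$, and (10) gives

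$$L(F)\ge\frac{k-1}m\,x_{k-1}\rho+(\kappa-x_k)\rho=\rho.$$

Thus $\delta_0\ge1-e^{-\rho}$, and (4) gives $\delta_{LS}\le1.44\,\delta_0$.

*Step 6: The cases $M<m$.* These are $(m,K)=(3,4),(4,5),(4,6)$. Take $w\equiv1$ in Lemma 9. Then $L(F)=K\ell(a)\ge R$ whenever $|F|<m$. This event has probability $11/15$, $26/31$ and $42/57$, respectively. Each exceeds $1/1.44$, so again $\delta_{LS}\le1.44\,\delta_0$. ∎

### E. Proof of Theorem 4

The upper bound is Lemma 1. The lower bound is trivial if $\delta_C\ge1/2$, so assume $\delta_C<1/2$.

Let $\mathcal P_i$ be the problem restricted to designs $i,\dots,K$. Working backward, we construct a number $v_i$ and a prior for $\mathcal P_i$ under which no rule succeeds with probability above $v_i$. Any such number satisfies

$$v_i\ge1-\delta_C>1/2,$$

because a rule for the full problem can be applied to $\mathcal P_i$ by supplying artificial data for infeasible designs $1,\dots,i-1$.

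Start with $v_{K+1}=1$. Given $v_{i+1}>1/2$, there is a unique $c_i$ with $v_{i+1}[\Phi(c_i+a_i)+\Phi(c_i-a_i)]=1$. Define

$$v_i=v_{i+1}\Phi(c_i+a_i)=1-v_{i+1}\Phi(c_i-a_i). \tag{11}$$

Independently of the later designs, give $Z_i$ mean $a_i$ with probability $\pi$ and mean $-a_i$ otherwise, where $\pi/(1-\pi)=e^{-2a_ic_i}$.

For any rule, let $g(z)$ be the probability, given $Z_i=z$, that it outputs the correct answer to $\mathcal P_{i+1}$. By induction, $0\le g\le v_{i+1}$. That output is the only correct one for $\mathcal P_i$ if design $i$ is infeasible, and it is wrong if design $i$ is feasible. The success probability is therefore at most

$$\pi+\int g(z)\big[(1-\pi)\phi(z+a_i)-\pi\phi(z-a_i)\big]\,dz.$$

The bracket is positive exactly when $z<c_i$. So the expression is largest for $g=v_{i+1}\mathbf 1\{z<c_i\}$, where it equals $v_i$ by (11). This completes the construction.

Now use the $c_i$ in a one-pass rule. By (11), $v_1\le v_2\le\dots\le v_{K+1}$, and

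$$e^{-A_i(c_i)}=\frac{v_i}{v_{i+1}},\qquad e^{-B_i(c_i)}=1-\frac{1-v_i}{v_{i+1}}\ge\frac{2v_i-1}{v_i}.$$

The path that accepts $i$ thus has $e^{-\text{load}}\ge v_1(2v_i-1)/v_i^2$. The same bound, with $i=K+1$, holds for the path that accepts nothing. Since $(2v-1)/v^2$ increases on $(0,1]$, we obtain $e^{-R}\ge(2v_1-1)/v_1$. Hence

$$\delta_{LS}\le\frac{1-v_1}{v_1}\le\frac{\delta_C}{1-\delta_C},$$

which is the required inequality. ∎

### F. Proof of Theorem 5

Let $\rho$ and $c_i$ be given by (5), and put $b=\ell^{-1}(\rho)=a_i-c_i$.

*Step 1: If $\rho\to0$, then $\delta_0\sim\rho$ and $\delta_C\sim R$.* The second claim follows from Theorem 4 and $R\le\sqrt3\rho$.

For the first, put $W_i=Z_i-c_i$. Select the design with the largest $W_i$ if that value is positive, and select nothing otherwise. An infeasible $i$ has $P(W_i>0)\le A_i(c_i)$, so the error is at most $\rho$ when $F=\varnothing$.

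Otherwise fix $j\in F$, so that $W_j$ has mean at least $b$. An error requires either $W_j\le0$, which has probability at most $\rho$, or an infeasible $i$ with $W_i>0$ and $W_i\ge W_j$. Such a $W_i$ has negative mean. Conditioned on being positive, it is therefore stochastically smaller than the absolute value of a standard normal variable. Hence $P(W_i\ge W_j\mid W_i>0)\le2\Phi(-b/\sqrt2)$. With (5) and (6), this gives

$$1-e^{-\rho}\le\delta_0\le\rho\big[1+2\Phi(-b/\sqrt2)\big].$$

Since $b\to\infty$, the claim follows.

*Step 2: The recursion across a block.* Let $\rho\to0$, and consider a block of $n\to\infty$ consecutive designs with common precision $a$. Let

$$D(s)=\ell\big(2a-\ell^{-1}(s)\big)$$

be the value of $A$ when $B=s$. This function is decreasing. Assume that $nD(\rho)=\tau\rho$ for a fixed $\tau>0$, and that $\log n/\log(1/\rho)\to\gamma$. Put $p=1+\sqrt{1+\gamma}$.

Let $b'=2a-b$, so that $\ell(b')=\tau\rho/n$. The asymptotic relation $\ell(y)\sim\phi(y)/y$ gives $b'/b\to p-1$. It also gives $\ell(y+h/y)/\ell(y)\to e^{-h}$ as $y\to\infty$, locally uniformly in $h$. For fixed $x>0$, it follows that $\ell^{-1}(x\rho)=b-(\log x+o(1))/b$, and then

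$$nD(x\rho)/\rho\to\tau x^{1-p}. \tag{12}$$

Write $r_i=r(i,1)$. Inside the block, (2) reads $r_i-r_{i+1}=D(r_i)$. For any fixed $x>0$, this increment is at most $x\rho$ if $r_i\le x\rho$, and at most $D(x\rho)=o(\rho)$ otherwise. So the largest increment $d$ is $o(\rho)$.

Let $r^+$ be the value of $r_i$ at the first index of the block, and $r^-$ its value at the index following the block. Since $D$ decreases, summing over the increments gives

$$\int_{r^-}^{r^+}\frac{ds}{D(s)}\le n\le\int_{r^-+d}^{r^++d}\frac{ds}{D(s)}.$$

Divide by $n$ and substitute $s=x\rho$. The limits of integration stay bounded, since $r^+\le\sqrt3\rho$. The integrands are increasing in $x$ and converge to $x^{p-1}/\tau$ by (12). Dominated convergence yields

$$r^-/\rho\to x_0\quad\Longrightarrow\quad r^+/\rho\to(x_0^p+p\tau)^{1/p}. \tag{13}$$

*Step 3: Conclusion.* In (a), inequality (6) gives $\rho\to0$, so $\delta_0\sim\rho$. All designs form one block with $\tau=1$ and $x_0=0$. Step 1 and (13) give $\delta_C/\delta_0\to p^{1/p}$.

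For (b), fix $\eta\in(0,1)$ and $\gamma>0$, and let $\rho\to0$. Use two blocks:

- the simpler block has $n=\lceil\log(1/\rho)\rceil$ and $\tau=1-\eta$;
- the more complex block has $n=\lceil\rho^{-\gamma}\rceil$ and $\tau=\eta$.

Give each block the precision $[\ell^{-1}(\rho)+\ell^{-1}(\tau\rho/n)]/2$, so that (5) holds. Apply (13) first to the complex block, with $p=1+\sqrt{1+\gamma}$, and then to the simple block, whose exponent is $2$. This gives

$$\delta_C/\delta_0\to\big[(p\eta)^{2/p}+2(1-\eta)\big]^{1/2}.$$

Letting $\gamma\to\infty$ and then $\eta\to0$, the limit approaches $\sqrt3$. Theorem 2 gives the matching upper bound. ∎

### G. Proof of Theorem 6

Let $i\notin F$ and $F'=F\cup\{i\}$. If at least $m$ members of $F$ have complexity at most $C(i)$, any selection correct for $F$ is correct for $F'$. Otherwise every selection correct for $F'$ contains $i$. Thus $F$ and $F'$ are adjacent exactly when they have no common correct selection.

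Write $q=\Phi(-a)$. For fixed positive numbers $v_F,v_{F'}$, put $c=a^{-1}\log(v_F/v_{F'})$. As $a\to\infty$,

$$\Phi(-a-c)\sim q\,\frac{v_{F'}}{v_F},\qquad\Phi(-a+c)\sim q\,\frac{v_F}{v_{F'}}. \tag{14}$$

*Lower bound.* Let $v$ be a nonnegative unit eigenvector for $\lambda_C$. Give $F$ prior probability $v_F^2$, with all means $\pm a$. To the edge $\{F,F'\}$ associate the region

$$\{|Z_i|\le a/5;\ \ Z_k>a/5\text{ for }k\in F;\ \ Z_k<-a/5\text{ for }k\notin F'\}.$$

These regions are disjoint. Every output is wrong for $F$ or for $F'$, so the region contributes to the Bayes error at least

$$\Phi(4a/5)^{K-1}\int_{-a/5}^{a/5}\min\{v_F^2\phi(z+a),\,v_{F'}^2\phi(z-a)\}\,dz=(2v_Fv_{F'}+o(1))\,q.$$

When both weights are positive, this equality follows from (14) and $\Phi(-6a/5)=o(q)$, since the two functions cross at $c$. Otherwise it is trivial. Summing over the edges gives $\delta_C\ge(\lambda_C+o(1))q$.

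*Upper bound.* Take a positive Perron eigenvector on each component of $\Gamma_C$. This gives $v>0$ such that the sum of $v$ over the neighbors of any $F$ is at most $\lambda_Cv_F$.

Call design $i$ *doubtful* if $|Z_i|\le a/5$, and let $H=\{k:Z_k>a/5\}$. Use the following rule.

- Unless exactly one design is doubtful, output a selection correct for $H$.
- If only $i$ is doubtful, and $H$ and $H\cup\{i\}$ are not adjacent, output a selection correct for both.
- If only $i$ is doubtful and they are adjacent, output a selection correct for $H\cup\{i\}$ when $Z_i>a^{-1}\log(v_H/v_{H\cup\{i\}})$, and one correct for $H$ otherwise.

The probability that two designs are doubtful is at most $K^2\Phi(-4a/5)^2=o(q)$. The probability that some design is not doubtful and has the wrong sign is at most $K\Phi(-6a/5)=o(q)$.

Outside these events, an error requires that, for some edge at the true set $F$, the corresponding $Z_i$ falls on the wrong side of that edge's critical value. By (14) and the choice of $v$, these events have total probability at most $(\lambda_C+o(1))q$. All these bounds are uniform over the admissible means. ∎

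### H. Proof of Corollary 7

The function $\ell$ is convex and decreasing, and $\varepsilon_i\sqrt{N_i}/\sigma_i\pm c$ is concave in $(N_i,c)$. Hence $A_i$ and $B_i$ are jointly convex in $(N_i,c)$. Sums, maxima and minimization over $c$ preserve convexity, so every $r(i,j)$ is convex by induction in (2).

If $N^*$ minimizes $R$ and $N$ is any allocation in the set, Theorem 2 gives

$$\delta_{LS}(N^*)\le\delta_{LS}(N)\le\min\{\sqrt3,\kappa_m\}\,\delta_C(N).\qquad∎$$
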